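\documentclass[a4paper]{llncs}
\usepackage{lmodern,fullpage,amsmath,amssymb,enumitem}
\setlist[enumerate,1]{label=\alph*)}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\lp}{\mathsf{LP}}
\newcommand{\SUP}{\textsf{SUP}}
\newcommand{\BUP}{\textsf{BUP}}
\newcommand{\RP}{\textsf{RP}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}

\title{A single-exponential EPTAS and a logarithmic additive error for cardinality dependent unavailability periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study identical machines that must pause for $U$ time units after every $k$ jobs, where $k$ and $U$ are part of the input. For makespan minimization, Jaykrishnan and Levin gave an EPTAS whose time bound is doubly exponential in $1/\eps$. We give one that runs in time $2^{O((1/\eps)(\log\log(1/\eps))^2)}$ plus a polynomial in the input length. For minimizing the number of machines under a common deadline, they gave an AFPTAS. We give a polynomial time algorithm of cost $\opt+O(\log(\opt+1))$, and we show that the worst-case additive gap of the configuration linear program is, up to absolute constants, that of classical bin packing. Both algorithms are deterministic. They apply in particular to cardinality constrained scheduling and cardinality constrained bin packing.
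\end{abstract}

\section{Introduction}
A machine that needs maintenance after every $k$ jobs loses an amount of time that depends on the number of its jobs and not on their sizes. Jaykrishnan and Levin \cite{JL} showed that makespan minimization and bin packing still admit approximation schemes on such machines. Their bounds are much weaker than the published bounds for machines that never stop, and the goal of this work is to remove that difference. We first fix notation, define the two problems, and review earlier work.

\subsubsection{Notation.}
All input numbers are rational, and $|I|$ is the encoding length of an instance $I$. We write $[n]=\{1,\ldots,n\}$ and $x^+=\max\{x,0\}$. Logarithms are binary, and the constants hidden by $O(\cdot)$ are absolute.

\subsubsection{Problem definitions.}
An instance of \textsc{Scheduling with Unavailability Periods} (\SUP) has $n\ge1$ jobs of sizes $p_j\ge0$, a number $m$ of identical machines, a positive integer $k$, and a duration $U\ge0$. The \emph{load} of a non-empty set $S$ of jobs is
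\[
\sum_{j\in S}p_j+U\left(\left\lceil\frac{|S|}{k}\right\rceil-1\right),
\]
and the empty set has load $0$. We seek a partition of the jobs into $m$ sets that minimizes the largest load, called the \emph{makespan}.

In \textsc{Bin packing with Unavailability Periods} (\BUP) the jobs are called items, their sizes lie in $[0,1]$, and $U\in(0,1]$. We seek a partition into the fewest sets of load at most $1$. Throughout we may assume that $k,m\le n$.

Taking $k=n$ gives the two classical problems. Cardinality constrained scheduling is \SUP\ with $n\le mk$ and a sufficiently large $U$. Cardinality constrained bin packing with positive sizes is \BUP\ with $U=1$.

\subsubsection{Definitions of the approximation guarantees.}
Let $\opt$ be the optimal cost. An EPTAS finds a solution of cost at most $(1+\eps)\opt$ in time $f(1/\eps)|I|^{O(1)}$. An AFPTAS finds a solution of cost at most $(1+\eps)\opt+f(1/\eps)$ in time polynomial in $|I|$ and $1/\eps$.

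For \BUP, a \emph{configuration} is a non-empty item set of load at most $1$. The value of the \emph{configuration linear program} is
\[
\lp=\min\Big\{\sum_S x_S:\ \sum_{S\ni j}x_S\ge1\text{ for every item }j,\ x\ge0\Big\},
\]
where $S$ ranges over the configurations. Thus $1\le\lp\le\opt$. Let $\Gamma_{\BUP}(N)$ be the supremum of $\opt-\lp$ over the instances with $\lp\le N$, and let $\Gamma(N)$ be the same quantity for classical bin packing.

\subsubsection{Related results.}
The EPTAS of \cite{JL} for \SUP\ solves a mixed-integer program with up to $2^{O((1/\eps)\log^2(1/\eps))}$ integer variables, so its time bound is doubly exponential. Chen et al.\ \cite{CJLZ} had earlier given an EPTAS for cardinality constrained scheduling. For classical makespan minimization, the dependence on $\eps$ was improved in \cite{JKV,JR,BDJR}, and recently to $2^{O((1/\eps)\log(1/\eps))}$ by Jansen \cite{J26}. The schemes of \cite{BDJR,J26} merge jobs and record only the total size of a merged group. This does not suffice when the number of jobs affects the load.

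The AFPTAS of \cite{JL} for \BUP\ has an additive term of $O(1/\eps^3)$. For cardinality constrained bin packing, AFPTASs appear in \cite{EL,JMR}. Eisenbrand et al.\ \cite{EKRS} proved an additive gap of $O(\log^3n)$ for a class of covering problems that contains \BUP, and of $O(\log k\log n)$ for cardinality constrained bin packing.

For classical bin packing, Karmarkar and Karp \cite{KK} obtained an additive error of $O(\log^2\opt)$. Hoberg and Rothvoss \cite{HR} reduced it to $O(\log\opt)$ with a randomized algorithm. A constant additive error is impossible unless $\mathrm P=\mathrm{NP}$ \cite{OAI}. Doron-Arad \cite{DA} raised this lower bound to $\Omega(\log^*\opt)$. He also reduced classical bin packing to instances with three items per bin, losing only constants in the gap and increasing $\lp$ polynomially.

\subsubsection{Results and outline.}
Section \ref{sec:sup} gives a deterministic EPTAS for \SUP\ with running time
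\[
2^{O((1/\eps)(\log\log(1/\eps))^2)}+|I|^{O(1)}
\]
(Theorem \ref{thm:sup}). Its exponent is of smaller order than that of \cite{J26}, although \SUP\ generalizes the identical machines problem.

Section \ref{sec:bup} gives a deterministic polynomial time algorithm for \BUP\ that uses $\lp+O(\log(\lp+1))$ bins (Theorem \ref{thm:bup}). It also proves that $\Gamma(N)\le\Gamma_{\BUP}(N)=O(\Gamma(N)+1)$ (Theorem \ref{thm:transfer}). We do not claim that the running time or the logarithmic error is optimal. By Theorem \ref{thm:transfer}, the gap of \BUP\ is sublogarithmic if and only if the classical gap is.

\section{A single-exponential EPTAS for \SUP}\label{sec:sup}
\paragraph*{Overview.}
We first reduce to $k\le1/\eps^2$ and absorb the unavailability periods into the job sizes. Next we show that all but a few machines can be assumed to hold few distinct job types. On these machines almost all of the load consists of bundles of equal jobs, so the remaining jobs can be rounded coarsely. We pad bundles with light jobs so that their cardinalities take only a few values modulo $k$. This leads to an integer program with few linking constraints, which we solve by repeated halving.

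The exchange argument is a variant of the thin configurations of Jansen, Klein and Verschae \cite{JKV}, and uses the pigeonhole method of Eisenbrand and Shmonin \cite{ES}. Equal items were glued together in \cite{R13}, among other places. The halving method is due to Jansen and Rohwedder \cite{JR}, and was extended to programs of our block structure in \cite{JKPT}.

In this section $1/\eps$ is a power of two that exceeds a sufficiently large absolute constant, and $L=\log(1/\eps)$.

\subsection{Preprocessing}
\subsubsection{Guessing the makespan.}
The number
\[
T_0=\max\Big\{\max_jp_j,\ \frac1m\sum_jp_j,\ U\big(\big\lceil\lceil n/m\rceil/k\big\rceil-1\big)\Big\}
\]
is a lower bound on $\opt$. Dealing the sorted jobs to the machines in round-robin order gives makespan at most $3T_0$, which settles the case $T_0=0$. Otherwise we try each target $(1+i\eps)T_0$ with $0\le i\le2/\eps$, and scale it to $1$.

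It suffices to design a \emph{test} that either fails or returns a schedule of makespan $1+O(\eps)$, and that does not fail if $\opt\le1$. If $U>2$ we replace it by $2$. This changes neither the family of sets of load below $2$ nor their loads.

\subsubsection{Bounding $k$.}
We use the following rounding result, which is also used in \cite{JL}.

\begin{lemma}[{\cite[Lemma 2]{CJLZ}}]\label{lem:bestfit}
Suppose that jobs of size at most $p$ are assigned fractionally, so that machine $i$ receives total size at most $t_i$ and at most $c_i$ jobs, where $c_i$ is an integer. Then one can find in polynomial time an integral assignment in which machine $i$ receives total size at most $t_i+p$ and at most $c_i$ jobs.
\end{lemma}

In an \emph{extended instance} every job is either \emph{counted} or \emph{free}. The \emph{count} of a set is the number of its counted jobs. A set of count $c$ needs $q=\max\{1,\lceil c/k\rceil\}$ \emph{batches}, and its load is its total size plus $(q-1)U$.

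\begin{lemma}\label{lem:smallk}
In polynomial time we can compute an extended instance $I'$ with $m$ machines, at most $n$ counted jobs, and parameters $k'\le1/\eps^2$ and $U'\in[\eps,2]$, in which every free job has size at least $\eps$, such that the following hold.
\begin{enumerate}
\item If $I$ has a schedule of makespan at most $1$, then $I'$ has one of makespan at most $1+8\eps$.
\item A schedule for $I'$ of makespan $T\le2$ can be converted in polynomial time into a schedule for $I$ of makespan at most $T+4\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
We enforce the lower bound on the free jobs at the end.

If $U<\eps$, we make every job free, increase its size by $U/k$, and set $k'=U'=1$. The load of each set increases by an amount in $[0,U]$. If $U\ge\eps$ and $k\le1/\eps^2$, we declare all jobs counted and change nothing else. In the remaining case we set $k'=1/\eps^2$ and $U'=U$, and apply the next two steps. In each schedule below, $q_i$ is the number of batches of machine $i$.

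\paragraph*{Freeing the long jobs.}
Let $\pi=3/k$, and call a job \emph{long} if its size exceeds $\pi/\eps$. We make each long job free and create for it a counted \emph{proxy} of size $\pi$. All other jobs are counted. Placing each proxy with its job increases every load by a factor of at most $1+\eps$.

Conversely, take a schedule of the new instance with makespan at most $3$, in which machine $i$ has $\ell_i$ long jobs and $z_i$ proxies. After the proxies are deleted, it has at most $q_ik+\ell_i-z_i$ jobs. Evict its smallest jobs until at most $q_ik$ remain. At most $(\ell_i-z_i)^+$ jobs are evicted. Each of them has size at most $3/k=\pi$, because $k$ jobs that are at least as large stay on the machine.

Since $\sum_i\ell_i=\sum_iz_i$, we can distribute the evicted jobs so that machine $i$ receives at most $(z_i-\ell_i)^+$ of them. They fit into the space of the deleted proxies, and machine $i$ ends with at most $q_ik$ jobs. So no load increases.

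\paragraph*{Forming blocks.}
There are now $n$ counted jobs, each of size at most $\pi/\eps<3\eps$. Identify the $j$-th largest with the interval $[j-1,j)$. Let $f$ equal its size on this interval, and let $f=0$ on $[n,\infty)$. Put $\eta=k/k'>1$, and cut $[0,\lceil n/\eta\rceil\eta)$ into \emph{blocks} of length $\eta$. The blocks replace the counted jobs, and $k'$ replaces $k$. Block $B$ is counted and has size $\int_Bf\le\eta\pi/\eps=3\eps$.

A schedule of the jobs gives machine $i$ a set $A_i\subseteq[0,n)$ of length at most $q_ik$. The number $\sum_iq_ik$ is a multiple of $\eta$ and is at least $n$. Hence the sets $A_i$ can be extended, within the same bounds, to a partition of $[0,\lceil n/\eta\rceil\eta)$. Give machine $i$ the fraction $|A_i\cap B|/\eta$ of each block $B$. It receives at most $q_ik'$ blocks. As $f$ is monotone, their total size exceeds $\int_{A_i}f$ by at most
\[
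\eta\sum_B\big(\max_Bf-\min_Bf\big)\le\eta\pi/\eps=3\eps .
\]
Lemma \ref{lem:bestfit} makes this assignment integral at a further cost of $3\eps$.

Conversely, a schedule of the blocks is a fractional assignment of the counted jobs, with the same total sizes and at most $q_ik'\eta=q_ik$ jobs on machine $i$. Lemma \ref{lem:bestfit} makes it integral at a cost of $3\eps$.

\paragraph*{Small free jobs.}
In all cases, let $P$ be the total size of the free jobs smaller than $\eps$. We replace them by $\lceil P/\eps\rceil$ free jobs of size $\eps$. A machine that held volume $P_i$ of the old jobs takes at most $\lceil P_i/\eps\rceil$ new ones. In the other direction we fill the space of the new jobs greedily, exceeding it by at most one job per machine. Each direction costs at most $\eps$. Adding up the errors proves the lemma.
\qed\end{proof}

From now on we work with $I'$, and write $k$ and $U$ for its parameters.

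\subsection{Reformulation}
We guess the total number $Q\le n+m$ of batches, and add counted \emph{dummy} jobs of size $0$ until the total count is $Qk$. A counted job of size $p$ gets \emph{weight} $p+U/k$, like the late jobs of \cite{JL}. The weight of a free job is its size. Every weight is at least $\eps^3$.

For $\delta\in(0,1]$ and $w\in[2^e,2^{e+1})$ with $e\in\mathbb Z$, let $\langle w\rangle_\delta$ be $w$ rounded up to a multiple of $\delta2^e$. Then $w\le\langle w\rangle_\delta\le(1+\delta)w$, and each such interval gives $O(1/\delta)$ rounded values. We replace every weight $w$ by $\langle w\rangle_\eps$, which is a multiple of $\eps^4$.

A \emph{solution} of the reformulated problem \RP\ is a partition of the jobs into $m$ sets, each of which has a count that is a positive multiple of $k$. Its \emph{value} is the largest total weight of a set. Put $C=1+U+12\eps\le4$.

\begin{lemma}\label{lem:rp}
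If $I'$ has a schedule of makespan at most $1+8\eps$, then for some $Q$ there is a solution of \RP\ of value at most $C$. For every $Q$, a solution of \RP\ of value $V$ gives a schedule for $I'$ of makespan at most $V-U$.
\end{lemma}
\begin{proof}
Fill a machine that has $q$ batches with dummies up to count $qk$. Its unrounded weight is then its load plus $U$, and $(1+\eps)(1+8\eps+U)\le C$. Conversely, a set of count $qk$ with $q\ge1$ has weight at least its size plus $qU$. Without its dummies it needs at most $q$ batches.
\qed\end{proof}

The test fails if some weight exceeds $4$. The \emph{type} of a job consists of its weight and its status (counted or free). There are at most $R=8L/\eps$ types. A machine is \emph{complex} if it holds more than $L^4$ different types, and \emph{simple} otherwise.

\begin{lemma}\label{lem:thin}
If \RP\ has a solution of value at most $C$, then it has such a solution with at most $96/(\eps L)$ complex machines.
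\end{lemma}
\begin{proof}
Let the vector $y_i$ list the number of jobs of each type on machine $i$. Among the solutions of value at most $C$, choose one that maximizes $\sum_i\|y_i\|_2^2$.

Consider $5L$ jobs of different types on one machine. They have $\eps^{-5}$ subsets, whereas the weight and count of a subset take at most $(4\eps^{-4}+1)(5L+1)<\eps^{-5}$ values. So two different subsets agree in weight and in count. Their difference is a non-zero vector with entries in $\{-1,0,1\}$, which we call a \emph{move} of the machine. A complex machine has at least $\lfloor L^3/5\rfloor\ge L^3/6$ moves with disjoint supports.

Suppose that there are more than $96/(\eps L)$ complex machines. Then we can select $P=16L^2/\eps=2RL$ of these moves. Since $2^P=(\eps^{-2})^R>(2P+1)^R$, two different subfamilies of them have the same sum. Hence a non-trivial combination of the moves, with coefficients in $\{-1,0,1\}$, is zero. Let $d_i$ be the part of this combination that belongs to machine $i$.

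The moves of one machine have disjoint supports, so $y_i\pm d_i\ge0$ for all $i$, and some $d_i$ is non-zero. Each $d_i$ has zero weight and zero count, and $\sum_id_i=0$. Thus $(y_i+d_i)_i$ and $(y_i-d_i)_i$ are both solutions of value at most $C$. Their sums of squares have average $\sum_i(\|y_i\|_2^2+\|d_i\|_2^2)$, contradicting our choice.
\qed\end{proof}

\subsection{The integer program}
\subsubsection{Bundles and pieces.}
Let
\[
\theta=L^{-6},\qquad h=\lceil k/L^8\rceil,\qquad H=\{h2^t:t\in\mathbb Z_{\ge0},\ h2^t<k\}\cup\{k,2k,3k,\ldots\}.
\]
The least element of $H$ is $h$, and consecutive elements have ratio at most $2$. For a type $a$ of weight $w_a$, put $c^0_a=\lceil\theta/w_a\rceil$. We define a \emph{bundle cardinality} $c_a$ and a \emph{padding number} $f_a$ as follows.
\begin{enumerate}
\item If $a$ is free, then $c_a=c_a^0$ and $f_a=0$.
\item If $a$ is counted and $c_a^0\le h$, then $c_a=c_a^0$ and $f_a=h-c_a$.
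\item Otherwise $c_a$ is the least element of $H$ that is at least $c_a^0$, and $f_a=0$.
\end{enumerate}
In every case $c_a^0\le c_a\le2c_a^0-1$, and therefore
\begin{equation}\label{eq:bundle}
c_aw_a\ge\theta,\qquad(c_a-1)w_a<2\theta,\qquad c_a\le2/\eps^3,\qquad f_a\le h-1 .
\end{equation}

The \emph{coarse weight} of a job of weight $w$ is $\langle w\rangle_{\eps L^2}$. Its \emph{coarse type} consists of its coarse weight and its status. There are $O(1/(\eps L))$ coarse types. A job for which the program records only the coarse type is called \emph{loose}.

A \emph{piece} consists of $c_a$ jobs of one type $a$ together with $f_a$ loose counted jobs, its \emph{padding}. The \emph{label} of the piece has two components.
\begin{itemize}
\item Its \emph{weight} is $\langle c_aw_a+w'\rangle_\eps$, where $w'$ is the total coarse weight of the padding. We only allow labels of weight at most $5$.
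\item Its \emph{residue} is $0$ if $a$ is free. Otherwise it is the element of $[k]$ that is congruent to $c_a+f_a$ modulo $k$.
\end{itemize}

\begin{lemma}\label{lem:labels}
There are $O((\log L)/\eps)$ labels.
\end{lemma}
\begin{proof}
In cases a) and b) the residue is $0$ or $h$. The weight lies in $[\theta,5]$, so it takes $O((\log L)/\eps)$ values. In case c) we have $c_a^0\ge2$, so $w_a<\theta$, and \eqref{eq:bundle} gives $c_aw_a\in[\theta,3\theta)$. Here the weight takes $O(1/\eps)$ values, and the residue takes at most $\log(k/h)+2=O(\log L)$ values.
\qed\end{proof}

\subsubsection{Configurations and guesses.}
A \emph{machine configuration} is a multiset of labels and coarse types with two properties. First, its total weight is at most $C'=C+39\eps\le5$. Second, the sum of its residues plus the number of its counted coarse types, taken with multiplicity, is a positive multiple of $k$. For a matching collection of pieces and loose jobs, the second property holds exactly when the count of the collection is a positive multiple of $k$.

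We guess the number $m'\le\min\{m,96/(\eps L)\}$ of complex machines. For each of them we guess its weight $W_i\le C$, a multiple of $\eps^4$, and its count $N_i\le4/\eps^3$, a positive multiple of $k$. The number of guesses is $(1/\eps)^{O(1/(\eps L))}=2^{O(1/\eps)}$.

\subsubsection{Decision variables and constraints.}
The program has two blocks of linking constraints. The first has one row per label, so it has $d_1=O((\log L)/\eps)$ rows. The second has one row per coarse type, and a weight row and a count row per complex machine. It has $d_2=O(1/(\eps L))$ rows.

We divide the $n_a$ jobs of type $a$ into $\lfloor n_a/c_a\rfloor$ \emph{full bundles} of $c_a$ jobs and one \emph{partial bundle}, which may be empty. The full bundles of a type form a \emph{group}, and each partial bundle is a group by itself. The $m-m'$ remaining machines form one more group. So there are $G\le2R+1$ groups. Each member of a group chooses one \emph{option}, which is a vector indexed by the rows.
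\begin{enumerate}
\item A full bundle may become a piece, choosing the coarse types of its padding. The vector has $+1$ in the row of the resulting label, and each padding job subtracts $1$ from the row of its coarse type.
\item Any bundle may be \emph{opened}. Each of its jobs either becomes loose or goes to a complex machine. A loose job adds $1$ to the row of its coarse type. A job sent to a complex machine adds its weight (in units of $\eps^4$) and its count to the two rows of that machine.
\item A machine chooses a machine configuration. The vector is minus its multiplicity vector.
\end{enumerate}
Let group $g$ have $\nu_g$ members and option set $V_g$. Let $b$ equal $(W_i/\eps^4,N_i)$ in the rows of complex machine $i$, and $0$ elsewhere. The program is
\begin{equation}\label{ip}\tag{IP}
\sum_g\sum_{v\in V_g}x_{gv}\,v=b,\qquad\sum_{v\in V_g}x_{gv}=\nu_g\ \ \text{for all }g,\qquad x_{gv}\in\mathbb Z_{\ge0}.
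\end{equation}

By \eqref{eq:bundle}, every option has $\ell_1$-norm at most $\Delta_1=5L^6$ in the first block and at most $\Delta_2=6/\eps^4$ in the second. An option is specified by at most $5L^6$ labels and $O(1/(\eps L))$ integers of magnitude $(1/\eps)^{O(1)}$. Hence all options can be listed in time $2^{O(1/\eps)}$.

\begin{theorem}\label{thm:complete}
If \RP\ has a solution of value at most $C$, then \eqref{ip} is feasible for one of the guesses.
\end{theorem}
\begin{proof}
Take the solution of Lemma \ref{lem:thin}, and the guess that describes its complex machines.

\paragraph*{A configuration for each simple machine.}
Set aside the $4L^6(h-1)$ lightest counted jobs of the machine as a reserve. Their number is at most $4k/L^2\le k/2$, while the machine has at least $k$ counted jobs, of total weight at most $4$. So each reserved job has weight at most $8/k$, and the reserve has weight at most $32/L^2$.

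From the other jobs of each type $a$, form as many bundles of $c_a$ jobs as possible. By \eqref{eq:bundle}, the jobs left over have total weight at most $2\theta L^4=2/L^2$. There are at most $4/\theta=4L^6$ bundles, and each needs at most $h-1$ padding jobs. Thus the reserve suffices to turn all of them into pieces.

Declare every job outside the bundles loose. The loose jobs have weight at most $34/L^2$, so passing to coarse weights adds at most $\eps L^2\cdot34/L^2=34\eps$. Rounding the weights of the labels adds at most $5\eps$ more. Hence the pieces, together with the loose jobs not used as padding, define a machine configuration.

\paragraph*{Options for the bundles.}
Over all machines we formed at most $\lfloor n_a/c_a\rfloor$ bundles of type $a$. Jobs of one type are interchangeable, so we may identify these bundles with full bundles of the program. They choose option a) with their actual padding. All other bundles are opened, and each of their jobs becomes loose or goes to its complex machine, as in the solution. Every piece and every loose job is produced once and consumed once, and the complex machines receive the guessed totals.
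\qed\end{proof}

\subsubsection{Solving the program.}
\begin{lemma}\label{lem:dp}
In time $2^{O((\log L)^2/\eps)}n^{O(1)}$ we can solve \eqref{ip} or show that it is infeasible.
\end{lemma}
\begin{proof}
For a vector $v$ with blocks $v^1$ and $v^2$, let $\|v\|=\max\{\|v^1\|_1/\Delta_1,\|v^2\|_1/\Delta_2\}$. Every option has norm at most $1$. Put $d=d_1+d_2$ and $\rho=G+2d=O(L/\eps)$.

Let $X_t$ be the set of sums that use $\lfloor\nu_g/2^t\rfloor$ options of each group $g$. Let $Y_t$ be the set of sums that use $\lfloor\nu_g/2^t\rfloor\bmod2$ options of each group. Then $X_t=Y_t+X_{t+1}+X_{t+1}$. Let $X'_t$ consist of the points of $X_t$ within distance $\rho$ of $b/2^t$. The program is feasible if and only if $b\in X'_0$. We claim that
\begin{equation}\label{eq:halve}
X'_t\subseteq Y_t+X'_{t+1}+X'_{t+1}.
\end{equation}

Write $v\in X'_t$ as a sum of options. Remove one option from each group that contributes an odd number of them. The removed options have a sum $y\in Y_t$ with $\|y\|\le G$. Pair up the other options within their groups, and let $e_1,\ldots,e_s$ be the differences within the pairs.

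We now use the standard balancing argument of \cite{BG}. A vertex of the non-empty polytope $\{\xi\in[-1,1]^s:\sum_i\xi_ie_i=0\}$ has at most $d$ coordinates outside $\{-1,1\}$. Moving each of them to a nearest sign gives a signed sum of the $e_i$ of norm at most $2d$. Splitting the pairs according to these signs yields $v=y+v'+v''$ with $v',v''\in X_{t+1}$ and $\|v'-v''\|\le2d$. So $v'$ and $v''$ are within distance $\rho/2$ of $v/2$, which is within distance $\rho/2$ of $b/2^{t+1}$. This proves \eqref{eq:halve}.

We compute $Y_t$ by adding one group at a time, and all partial sums have norm at most $\rho$. Once $2^t>\max_g\nu_g$ we have $X_t=\{0\}$. From there we compute the sets $X'_t$ for decreasing $t$, by intersecting the right-hand side of \eqref{eq:halve} with the ball of radius $\rho$ around $b/2^t$. Stored decompositions recover a solution. The time is polynomial in $n$, in $2^{1/\eps}$, and in the largest number of integer points in a ball of radius $\rho$.

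An $\ell_1$-ball of integer radius $r$ in dimension at most $D$, with any center, contains at most
\[
2^D\binom{2r+D}{D}\le\big(6(1+2r/D)\big)^D
\]
integer points. For the first block take $D=\Theta((\log L)/\eps)$ and $r=\rho\Delta_1=O(L^7/\eps)$. This gives $L^{O(D)}=2^{O((\log L)^2/\eps)}$ points. For the second block take $D=\Theta(1/(\eps L))$ and $r=\rho\Delta_2=(1/\eps)^{O(1)}$. This gives $2^{O(1/\eps)}$ points. Our ball is the product of these two.
\qed\end{proof}

\subsection{From the integer program to the output schedule}
\begin{lemma}\label{lem:sound}
For every guess, a solution of \eqref{ip} can be converted into a solution of \RP\ of value at most $C'$, in time polynomial in $n$ and $1/\eps$.
\end{lemma}
\begin{proof}
The jobs sent to complex machine $i$ have weight $W_i$ and count $N_i$. By the rows of the coarse types, the loose jobs can be matched exactly to the places for them in paddings and machine configurations. By the rows of the labels, the resulting pieces can be matched exactly to the places for them in the machine configurations. Thus every job is assigned once. Coarse weights and labels never underestimate a weight, and the definition of a machine configuration gives the required counts.
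\qed\end{proof}

\begin{theorem}\label{thm:sup}
For every $\eps\in(0,1/4]$, a schedule for \SUP\ of makespan at most $(1+\eps)\opt$ can be found deterministically in time $2^{O((1/\eps)(\log\log(1/\eps))^2)}+|I|^{O(1)}$.
\end{theorem}
\begin{proof}
The test solves \eqref{ip} for every $Q$ and every guess. If $\opt\le1$, one of these programs is feasible, by Lemmas \ref{lem:smallk} and \ref{lem:rp} and Theorem \ref{thm:complete}. By Lemmas \ref{lem:sound}, \ref{lem:rp} and \ref{lem:smallk}, any feasible program gives a schedule of makespan at most $C'-U+4\eps=1+55\eps$. The best schedule over all targets therefore has makespan $(1+O(\eps))\opt$, and we rescale $\eps$ by a constant.

By Lemma \ref{lem:dp} the total time is $2^{O((\log L)^2/\eps)}|I|^{O(1)}$. The inequality $xy\le x^2+y^2$ gives the stated form.
\qed\end{proof}

\section{A logarithmic additive error for \BUP}\label{sec:bup}
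\paragraph*{Overview.}
We solve the configuration linear program once, and arrange each configuration in its support as a tree. Every node is described by three numbers and has a rank. The nodes of rank $t$ fall into $O(t+1)$ types, and each represents a load of $O(2^{-t})$. We round each type separately into an integral number of containers, and then nest the containers. The types enforce the cardinality bounds, and the rounding losses decrease geometrically with the rank.

Containers as an intermediate stage come from Hoberg and Rothvoss \cite{HR}. Lemma \ref{lem:triples} applies the iterated rounding of \cite{KK} to several orders at once, a viewpoint taken from \cite{EPR}. Its second step encodes inequalities as bins by means of integer offsets. Doron-Arad \cite{DA} uses the same device, representing a bin by a path of partial loads. Trees of merges appear in \cite{J26}, without cardinalities.

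\subsection{Approximating the configuration linear program}
A covering program of this form can be solved within a factor of $1+\delta$, in time polynomial in $|I|$ and $1/\delta$, provided that there is an FPTAS for finding a configuration of maximum profit under non-negative item profits \cite{KK,PST}.

A non-empty set $S$ is a configuration if and only if, for some $q\in[n]$, it has at most $qk$ items and total size at most $1-(q-1)U$. For each $q$ this is a cardinality constrained knapsack problem, which has an FPTAS \cite{CKPP}. That FPTAS is used for the same purpose in \cite{JL}. Taking $\delta=1/n$, we obtain in polynomial time a feasible solution $x$ with polynomial support and cost
\[
X=\sum_Sx_S\le\lp+1 .
\]

\subsection{Rounding a family of triples}
We prove both of our results together. Fix a positive integer $N$, a number $g\ge0$, and a procedure $\A$ with the following property.
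\begin{quote}
$(*)$ For every $M\in[N]$, given a classical bin packing instance with $4M$ items, all larger than $1/5$, and with $\lp\le M$, the procedure $\A$ returns a packing into at most $M+g$ bins.
\end{quote}
For $N=1$ and $g=3$, putting each item in its own bin satisfies $(*)$.

A \emph{list} is a finite collection of numbers with non-negative rational multiplicities. For a list $\mu$, let $\mu(z)$ be the total multiplicity of its entries that are at least $z$. We write $\mu\preceq_e\nu$ if $\mu(z)\le\nu(z)+e$ for all real $z$. If both lists have integral multiplicities and $\mu\preceq_0\nu$, then matching them in sorted order gives each entry of $\mu$ its own entry of $\nu$ that is at least as large.

A \emph{family} $\F$ is a finite collection of triples $(a_1,a_2,a_3)$ of non-negative rationals, again with multiplicities. Its \emph{mass} is the total multiplicity. We put $a_0=a_1+a_2+a_3$, and let $\F_r$ be the list of the numbers $a_r$. A family $\G$ \emph{$e$-approximates} $\F$ if
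\[
\G_0\preceq_e\F_0\qquad\text{and}\qquad\F_r\preceq_e\G_r\quad(r=1,2,3).
\]
The errors of successive approximations add up. Adding the same triples to both families does not affect the error.

\begin{lemma}\label{lem:triples}
Given a family $\F$ of mass $M$, we can compute a family $\G$ with integral multiplicities and an integer $E=O(1+g+\log(1+M/N))$ such that $\G_0\preceq_0\F_0$ and $\F_r\preceq_E\G_r$ for $r=1,2,3$. This takes polynomial time and at most one call to $\A$.
\end{lemma}
\begin{proof}
It suffices to find an integral family that $e$-approximates $\F$, where $e$ has the stated order. We then compute the least such integer $e$ and delete the $e$ triples with the largest sums, or all triples if there are fewer. The result satisfies the lemma with $E=2e$.

\paragraph*{Reducing the fractional mass.}
Move the integer parts of the multiplicities to the output. While the remaining mass $M'$ exceeds $\max\{N,16\}$, perform the following round.

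For each $r\in\{0,1,2,3\}$, sort the remaining triples by $a_r$. Cut this order into consecutive blocks of mass in $[16,17)$, where the last block may be lighter. The four orders give at most $M'/4+4\le M'/2$ blocks. Replace the multiplicities by a basic non-negative solution of the equations that preserve the mass of every block. Then move the integer parts to the output again.

Each set $\{a_r\ge z\}$ is a union of blocks and a part of at most one further block. So a round causes an error of at most $17$. The basic solution has at most $M'/2$ positive entries, so a round at least halves the remaining mass. There are therefore at most $1+\log(1+M/N)$ rounds. Each multiplies the common denominator by a determinant of a $0/1$ matrix, so encoding lengths stay polynomial.

After the last round, discard mass at most $16$ so that the remaining family $\F'$ has an integral mass $M_0\le N$. If $M_0=0$ we are done.

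\paragraph*{A classical instance.}
Scale the triples so that all sums are at most $1/5$; we undo this at the end. For each $r\in\{0,1,2,3\}$, lay the triples of $\F'$ along $[0,M_0]$ in non-increasing order of $a_r$, each as an interval whose length is its multiplicity. For $i\in[M_0]$, consider the triples that overlap $[i-1,i]$ in positive length. Let $v_{ri}$ be their smallest $a_r$ if $r\ge1$, and their largest $a_0$ if $r=0$. For every $z$, the number of indices $i$ with $v_{ri}\ge z$ differs from $\F'_r(z)$ by less than $1$.

Create bins of capacity $59$ and, for each $i\in[M_0]$, four items of sizes
\[
12+v_{1i},\qquad13+v_{2i},\qquad15+v_{3i},\qquad19-v_{0i}.
\]
We call $12,13,15,19$ their \emph{offsets}. Each item is larger than a fifth of the capacity.

This instance has $\lp\le M_0$. Indeed, choose a triple with probability proportional to its multiplicity. In each of the four layouts, choose a uniform point of its interval, and take the item whose unit interval contains that point. The four items fit into one bin, because $a_1,a_2,a_3$ were rounded down and $a_0$ was rounded up. Each item is taken with probability $1/M_0$, so $M_0$ times this distribution is a fractional packing. Hence $\A$ returns $B\le M_0+g$ bins.

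\paragraph*{Reading off the triples.}
A bin has at most four items. Its offsets therefore sum to at most $59+4/5$, and hence to at most $59$. Call the bin \emph{perfect} if they sum to exactly $59$. A perfect bin has four items, since $3\cdot19<59$. Subtracting $11$ from each offset leaves four numbers from $\{1,2,4,8\}$ with sum $15$, so each offset occurs once.

All offsets together sum to $59M_0$. So at most $59(B-M_0)$ bins are not perfect, and at least $M_0-58g$ are perfect. The items of a perfect bin give a triple $(v_{1i_1},v_{2i_2},v_{3i_3})$ whose sum is at most the number $v_{0i_0}$ of the fourth item. These triples $(1+58g)$-approximate $\F'$, and we add them to the output.
\qed\end{proof}

\subsection{Reformulation of the configurations as trees}
The \emph{heap} on $[s]$ is the binary tree in which node $v$ has the children $2v$ and $2v+1$, whenever they are at most $s$. Node $v$ has depth $\lfloor\log v\rfloor$.

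\begin{lemma}\label{lem:heap}
The subtrees rooted at depth $j$ of the heap on $[s]$ have at most three different shapes. If $y_1\ge\cdots\ge y_s\ge0$, then the sum of $y_v$ over any one of these subtrees is at most $2^{1-j}\sum_{v\in[s]}y_v$.
\end{lemma}
\begin{proof}
All levels but the last are full, and the last is filled from the left. So every subtree rooted at depth $j$, with at most one exception, has either all or none of its positions on that level filled.

Such a subtree has at most $2^{e-j}$ nodes $v$ of depth $e\ge j$, and each of them satisfies $y_v\le y_{2^e}$. Summing the inequalities $2^ey_{2^e}\le2\sum_{2^{e-1}<v\le2^e}y_v$ over $e$ proves the second claim.
\qed\end{proof}

\subsubsection{Nodes.}
Consider a configuration $S$ in the support of $x$, and let $q=\lceil|S|/k\rceil$. List its item sizes in non-increasing order, append zeros up to length $qk$, and cut the list into $q$ batches of $k$ entries. Let $B_b$ be $U$ plus the total size of batch $b$. Then
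\begin{equation}\label{eq:batches}
B_1\ge\cdots\ge B_q\ge U\qquad\text{and}\qquad\sum_bB_b\le1+U\le2 .
\end{equation}

We arrange the entries of each batch as a heap on $[k]$, and the batches as a heap on $[q]$. Each node gets a triple, a value, a type and a rank. A missing child has value $0$.
\begin{enumerate}
\item For $b\in[q]$ and $v\in[k]$ there is an \emph{inner node} $(b,v)$. Its triple consists of the $v$-th entry of batch $b$ and the values of its children $(b,2v)$ and $(b,2v+1)$. Its value is the sum of the triple, plus $U$ if $v=1$. Its type is $(i,j,\sigma)$, where $i=\lfloor\log b\rfloor$, $j=\lfloor\log v\rfloor$, and $\sigma$ is the shape of the subtree of $v$. Its rank is $i+j$.
\item For $b\in[q]$ there is an \emph{outer node} $b$. Its children are the inner node $(b,1)$, whose value is $B_b$, and the outer nodes $2b$ and $2b+1$. Its triple consists of their values, and its own value is the sum of the triple. Its type and its rank are both $i=\lfloor\log b\rfloor$.
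\end{enumerate}
The outer node $1$ is the \emph{root}. It is the only node of type $0$, and its value is at most $1+U$. We consider only types that occur in the support of $x$, and write $|\sigma|$ for the number of nodes of a shape $\sigma$.

\begin{lemma}\label{lem:types}
There are at most $3t+4$ types of rank $t$. A configuration has at most $2^t$ nodes of each such type, and their values are at most $4\cdot2^{-t}$. An inner type $(i,j,\sigma)$ of rank $t$ satisfies $|\sigma|U/k\le4\cdot2^{-t}$.
\end{lemma}
\begin{proof}
All batches use the same heap on $[k]$. So by Lemma \ref{lem:heap}, each of the $t+1$ pairs $(i,j)$ with $i+j=t$ gives at most three inner types. There is at most one outer type of rank $t$. The bound on the number of nodes is immediate.

If $\lfloor\log b\rfloor=i$, then $U\le B_b\le2^{1-i}$ by \eqref{eq:batches}. The bounds on the values now follow from Lemma \ref{lem:heap}, applied to the entries of batch $b$ and to $B_1,\ldots,B_q$. The same lemma with all $y_v=1$ gives $|\sigma|\le2^{1-j}k$, which proves the last claim.
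\qed\end{proof}

\subsection{Output of the algorithm}
\paragraph*{Creating containers.}
For each type $\tau$, let $\F^\tau$ be the family of the triples of all nodes of type $\tau$, where a node of $S$ has multiplicity $x_S$. If $\tau$ has rank $t$, then $\F^\tau$ has mass at most $2^tX$. Lemma \ref{lem:triples} gives an integral family $\G^\tau$ with error
\[
E_\tau=O(\Lambda+t),\qquad\text{where }\Lambda=1+g+\log(1+X/N).
\]

Each triple of $\G^\tau$ becomes a \emph{container} of type $\tau$. It has three \emph{slots}, whose capacities are the three entries. Its value is their sum, plus $U$ if $\tau$ is an inner type with $j=0$. A slot holds at most one object, and it \emph{accepts} only one kind of object.
\begin{enumerate}
\item For the inner type $(i,j,\sigma)$, the first slot accepts an item. The second and third accept a container of type $(i,j+1,\sigma')$, where $\sigma'$ is the left or the right subtree of $\sigma$, respectively. If that subtree is empty, the slot accepts nothing.
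\item For the outer type $i$, the first slot accepts a container of the inner type with indices $(i,0)$. The other two accept a container of the outer type $i+1$.
\end{enumerate}
For each type $\tau$ of rank $t$ and each $r\in[3]$, we also create $E_\tau$ \emph{spare slots} of capacity $4\cdot2^{-t}$. They belong to no container, and they accept what the $r$-th slot of type $\tau$ accepts.

\begin{lemma}\label{lem:nest}
All items, and all containers except those of type $0$, can be placed in polynomial time into distinct slots that accept them, so that no size or value exceeds the capacity of its slot.
\end{lemma}
\begin{proof}
Fix one kind of object, that is, the items or the containers of one type $\tau'\ne0$. Let $\mu$ be the union of the lists $\F^\tau_r$ over all pairs $(\tau,r)$ whose slots accept this kind.

We claim that the list $\lambda$ of the sizes or values of the objects satisfies $\lambda\preceq_0\mu$. For items, this holds because $x$ covers every item. For containers, $\G^{\tau'}_0\preceq_0\F^{\tau'}_0$ shows that $\lambda\preceq_0\lambda'$, where $\lambda'$ is the list of values of the nodes of type $\tau'$. Each of these nodes contributes its value to its own entry in the triple of its parent, and that entry belongs to $\mu$. So $\lambda'\preceq_0\mu$.

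Let $\kappa$ be the list of capacities of the slots that accept this kind. We have $\F^\tau_r\preceq_{E_\tau}\G^\tau_r$, and by Lemma \ref{lem:types} the $E_\tau$ spare slots are at least as large as every entry of $\F^\tau_r$. Hence $\mu\preceq_0\kappa$. Both $\lambda$ and $\kappa$ are integral, so we can match them in sorted order.
\qed\end{proof}

\paragraph*{Creating the bins.}
Passing from a container to one placed inside it either increases the rank, or keeps the rank and leads from an outer type to an inner type. So the nesting has no cycles, and every item ends up inside a container of type $0$ or inside a spare slot. The contents of each container of type $0$ form a bin. We pack the remaining items by Next Fit, opening a new bin whenever the load would exceed $1$.

\begin{lemma}\label{lem:cost}
The resulting packing is feasible and uses at most $X+O(\Lambda)$ bins.
\end{lemma}
\begin{proof}
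By induction on $|\sigma|$, a container of type $(i,j,\sigma)$ holds at most $|\sigma|$ items, whose total size is at most the sum of its capacities. For $j=0$ it thus holds at most $k$ items, whose total size plus $U$ is at most its value.

By a second induction, the items in an outer container split into some number $q'$ of sets of at most $k$ items, such that their total size plus $q'U$ is at most the value of the container. Since $\G^0_0\preceq_0\F^0_0$, there are at most $X$ containers of type $0$, and each has value at most $1+U$. So the contents of each have load at most $1$.

Give an item of size $p$ the weight $p+U/k$, and consider a spare slot created for a type of rank $t$. If the type is outer, then by the above the items inside the slot have weight at most its capacity $4\cdot2^{-t}$. If the type is $(i,j,\sigma)$, then the slot holds at most $|\sigma|$ items of total size at most $4\cdot2^{-t}$. By Lemma \ref{lem:types}, their weight is at most $8\cdot2^{-t}$. The total weight $W$ inside spare slots is therefore at most
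\[
\sum_{t\ge0}(3t+4)\cdot3\cdot O(\Lambda+t)\cdot8\cdot2^{-t}=O(\Lambda).
\]
The load of a set never exceeds its weight, and a single item always fits into a bin. So any two consecutive bins of Next Fit have total weight above $1$, and Next Fit uses at most $2W+1$ bins.
\qed\end{proof}

Each configuration has $O(n)$ nodes. Hence the whole construction takes polynomial time, apart from at most one call to $\A$ per type.

\begin{theorem}\label{thm:bup}
There is a deterministic polynomial time algorithm that packs every instance of \BUP\ into
\[
\lp+O(\log(\lp+1))\le\opt+O(\log(\opt+1))
\]
bins. In particular, its cost is at most $(1+\eps)\opt+O(\log(1/\eps))$ for all $\eps\in(0,1/2]$ simultaneously.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:cost} with $N=1$, $g=3$ and the trivial procedure $\A$, and use $X\le\lp+1$. For the last statement, note that for a constant $c$ the maximum of $c\log(1+z)-\eps z$ over $z\ge0$ is $O(\log(1/\eps))$.
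\qed\end{proof}

\begin{theorem}\label{thm:transfer}
There is an absolute constant $c$ such that the following hold.
\begin{enumerate}
\item For every positive integer $N$, $\ \Gamma(N)\le\Gamma_{\BUP}(N)\le c\,(\Gamma(N)+1)$.
\item Let $\gamma$ be a non-negative, non-decreasing function. If a polynomial time algorithm packs every classical instance with all sizes above $1/5$ into at most $\lp+\gamma(\lp)$ bins, then a polynomial time algorithm packs every instance of \BUP\ into at most $\lp+c\,(\gamma(\lp)+1)$ bins.
\end{enumerate}
\end{theorem}
\begin{proof}
The first inequality of a) holds because classical bin packing is the case $k=n$. For the second, let $\A$ return an optimal packing, so that $(*)$ holds with $g=\Gamma(N)$. An instance with $\lp\le N$ has $X\le2N$, and Lemma \ref{lem:cost} applies with $\Lambda=O(\Gamma(N)+1)$.

For b), put $N=\max\{1,\lfloor X\rfloor-1\}$. Then $N\le\lp$ and $X\le3N$. The given algorithm satisfies $(*)$ with $g=\gamma(N)\le\gamma(\lp)$, so Lemma \ref{lem:cost} applies with $\Lambda=O(\gamma(\lp)+1)$.
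\qed\end{proof}

\end{document}
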